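# Exact minimax risk for the stationary density of a diffusion observed at sequentially chosen times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the stationary density $f$ of a diffusion $dX_t=b(X_t)dt+dW_t$ can be estimated at one point from $n$ observations. Each observation time may be chosen in view of the previous observations, and the duration of the experiment is free. The drift is Lipschitz and mean reverting, and $f$ has known Hölder regularity $s\ge2$ near the point. We prove that the minimax relative quadratic risk, over all designs and all estimators, is equivalent to $\ln^2(n)/(4s^2I_*n)$. The universal constant $I_*$ is the value of an explicit optimisation problem. The lower bound is local, and we construct a design and an estimator that attain it. We also show that a procedure attaining the constant for a regularity $s>2$ loses the rate $\ln^2(n)/n$ for every regularity $s'\in[2,s)$.

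**Key words:** diffusion processes, exact minimax constant, sequential design, stationary density

**AMS Classification:** 62G07, 62L05, 62M05

## 1 Introduction

We consider a stationary diffusion with unknown drift $b$ and unit diffusion coefficient, of which only $n$ values can be recorded. Our purpose is to find the smallest possible error in estimating its stationary density $f$ at a point.

Schmisser [14] estimates $f$ and its derivatives from observations on a grid of step $\Delta$. Her first estimator uses the positions of the process. If $f^{(j)}$ has regularity $\alpha$, its squared $L^2$ risk is at most of order $(n\Delta)^{-2\alpha/(2\alpha+2j+1)}$. Her second estimator uses the increments, through the relation $f'=2bf$, and needs a small step. In Section 3.4 of [14], she lets $\Delta$ depend on $n$ and compares the two. This raises the question of how much can be extracted from $n$ observations when positions and increments are both used and every step is chosen freely. We answer it exactly for $j=0$ and the pointwise risk.

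For a path observed continuously on $[0,T]$, the quadratic risk has order $1/T$ (Castellana and Leadbetter [5]), and the best constant is known (Kutoyants [11]). For a fixed step, Butucea and Neumann [3] obtain exact constants in $L^2$ and in sup norm, which are those of independent data. For regular grids and an unknown diffusion coefficient, Amorino and Gloter [1] find the pointwise rate $(n\Delta)^{-1}\vee n^{-2s/(2s+1)}$ when $f$ has regularity $s\ge 3$.

Sequentially chosen times are used by Javeed and Hooker [9], who maximise numerically the Fisher information of a parametric diffusion. They are also known to help in minimising a Brownian path (Calvin [4]) and in approximating the solution of a known equation (Müller-Gronbach [12]). We know of no exact nonparametric bound over such designs.

Our main result is that the minimax value of $\mathbb E(\tilde f/f(0)-1)^2$ is

$$\frac{1+o(1)}{4s^2I_*}\,\frac{\ln^2 n}{n}.$$

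The least favourable perturbation multiplies $f$ by about $|x|^\theta$ at the scales between $n^{-1/(2s)}$ and $1$. An observation is most informative about $\theta$ if the process has had time to reach the origin. Long steps, however, carry the process away from the small scales. The constant $I_*$ is the largest mean information per step for which $\ln|X|$ does not drift upwards.

Section 2 contains the model, the constant and the lower bounds. Section 3 describes an efficient procedure, in which an estimator based on positions is corrected by means of the increments. Section 4 is devoted to the proofs.

## 2 Lower bounds for all designs

### 2.1 Model and assumptions

Let $X$ be the stationary solution of

$$dX_t=b(X_t)dt+dW_t .$$

Its marginal law $\mu$ has density $f(x)\propto\exp(2\int_0^xb)$, and we estimate $f(0)$.

For $\rho>0$ and $k=\lceil\rho\rceil-1$, let $\|g\|_\rho$ be the largest of the sup norms of $g,\dots,g^{(k)}$ and of the $(\rho-k)$-Hölder constant of $g^{(k)}$, all taken on $[-1,1]$. Fix $s\ge2$ and $L>1$.

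**Assumption M1.** *The drift is $L$-Lipschitz on $\mathbb R$, and $xb(x)\le-|x|/L$ for $|x|\ge L$.*

**Assumption M2.** *$\|b\|_{s-1}\le L$.*

We denote by $\Sigma(s,L)$ the set of these drifts. It is contained in $\Sigma(2,L)$. Uniformly on $\Sigma(s,L)$, we have $f(x)\le Ce^{-2|x|/L}$, $f\ge c$ on $[-1,1]$ and $\|f\|_s\le C$.

**Assumption S1: Sequential design.** *The observations are $Y_k=X_{t_k}$, where $0=t_1<\dots<t_n$. Each step $\Delta_k=t_{k+1}-t_k$ is a measurable function of $Y_1,\dots,Y_k$ and of a random variable $U$ independent of $X$.*

A *procedure* is such a design together with an estimator $\tilde f=\tilde f(U,Y_1,\dots,Y_n)$. Its risk is

$$R_n(b)=\mathbb E_b\big(\tilde f/f(0)-1\big)^2 .$$

### 2.2 The constant

Let $Z$ be a standard Gaussian variable. For $a\neq0$, set

$$S(a,y)=\ln|y|-\int_0^\infty e^{-2w}\ln|w-ay|\,dw,$$

$$I(a)=\mathbb E\,S(a,a+Z)^2,\qquad D(a)=\mathbb E\ln|1+Z/a| .$$

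The functions $I$ and $D$ are even. For a Brownian step of duration $x^2/a^2$ from $x$, $I(a)$ is the information about $\theta$ and $D(a)$ is the mean increment of $\ln|X|$. We define

$$I_*=\sup\Big\{\int I\,d\nu\ :\ \int D\,d\nu<0\Big\},\tag{2.1}$$

where $\nu$ ranges over the finitely supported probability measures on $(0,\infty)$.

**Proposition 2.1.** *The function $I$ is bounded, $0<I_*<\infty$, and there exists $\lambda\ge0$ such that*

$$I(a)\le I_*+\lambda D(a)\quad\text{for all }a\ne0.\tag{2.2}$$

*In particular, $I_*=\min_{\lambda\ge0}\sup_{a>0}\,(I(a)-\lambda D(a))$.*

### 2.3 Lower bound for a known regularity

**Theorem 2.1: Local lower bound.** *Let $b_0\in\Sigma(s,L_0)$ with $L_0<L$, and let $\epsilon>0$. Let $\mathcal U$ be the set of drifts $b\in\Sigma(s,L)$ such that $b=b_0$ outside $[-\epsilon,\epsilon]$ and $\|b-b_0\|_{s-1}\le\epsilon$. Every sequence of procedures satisfies*

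$$\liminf_{n\to\infty}\frac n{\ln^2n}\sup_{b\in\mathcal U}R_n(b)\ge\frac1{4s^2I_*}.$$

The drift $b_0(x)=-x$ belongs to $\Sigma(s,1)$. The bound therefore also holds for the supremum over $\Sigma(s,L)$.

### 2.4 Lower bound for adaptive procedures

The estimators of [14] do not use the regularity. Here this is incompatible with the best constant.

**Theorem 2.2: No exact adaptation.** *Let $2\le s'<s$. There exists $c=c(s,s')>0$ with the following property. If a sequence of procedures satisfies*

$$\limsup_{n\to\infty}\frac n{\ln^2n}\sup_{\Sigma(s',L)}R_n\le Q<\infty,$$

*then*

$$\liminf_{n\to\infty}\frac n{\ln^2n}\sup_{\Sigma(s,L)}R_n\ge\frac{1+c/Q}{4s^2I_*}.$$

## 3 An efficient procedure

We write

$$J=\frac{\ln n}{2s},\qquad h=e^{-J}=n^{-1/(2s)}.$$

A *restart* is a step of length $\ln^2n$. It produces an almost independent observation with law $\mu$ (Lemma 4.2).

### 3.1 Preliminary estimator

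The first stage estimates the mass of small intervals. It combines splitting and Russian roulette (Kahn and Harris [10]) with the weights of Horvitz and Thompson [8].

Fix $m\ge1$ and count time from a restart. The intervals $[k4^{-i},(k+1)4^{-i})\subset[0,1)$, $0\le i\le m$, form a tree in which $i$ is the level. Let $X_e$ be the value of the process at the left endpoint of the node $e$. For $e$ of level $i<m$, set

$$\pi(e)=\frac{2^{-i}}{1+4^iX_e^2},$$

and let $\bar\pi(e)$ be the minimum of $\pi$ over $e$ and its ancestors.

The root is opened with probability $\bar\pi(\text{root})$. If $e$ has level less than $m$ and its parent $e^-$ is open, then $e$ is opened with probability $\bar\pi(e)/\bar\pi(e^-)$. Opening a node means observing $X$ at the left endpoints of its four children. When the tree is explored depth first from left to right, Assumption S1 holds. We set

$$\hat\mu_m(B)=4^{-m}\sum_{e\text{ of level }m}\frac{\mathbb 1\{e^-\text{ is open}\}}{\bar\pi(e^-)}\,\mathbb 1_B(X_e),\qquad \hat\mu_0(B)=\mathbb 1_B(X_0).$$

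Repeating this construction gives the following result, where

$$m_n=\lceil\log_2(1/h)\rceil,\qquad \varepsilon_m=(m+1)^2(\ln n)^{3/4}/\sqrt n .$$

**Proposition 3.1.** *With at most $Cn/\sqrt{\ln n}$ observations, one can construct $\hat b\in\Sigma(s,L)$, with stationary density $\hat f$, such that for every $b\in\Sigma(s,L)$, with probability at least $1-Cn^{-2}$,*

$$\sup_{|z|\le2^{-m}}\Big|\int_0^z(f-\hat f)\Big|\le C2^{-m}\varepsilon_m\quad\text{for all }0\le m\le m_n.\tag{3.1}$$

### 3.2 Correction by the increments

Fix $\eta>0$ and a measure $\nu$ as in (2.1), and put $\delta=-\int D\,d\nu>0$. For each atom $a$ of $\nu$, choose a smooth compactly supported function $g_a$. Set

$$c_g=\int\mathbb E\big[g_a(1+Z/a)S(a,a+Z)\big]\nu(da),\qquad \sigma_g^2=\int\mathbb E\,g_a(1+Z/a)^2\,\nu(da),$$

and assume that $c_g\ne0$. Let

$$K=\lceil(1+\eta)J/\delta\rceil,\qquad r=\exp\big(-(\ln\ln n)^2\big),$$

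and let $r_*\in(0,1)$ be a small constant, fixed in the proof of Lemma 4.6.

A *descent* is a sequence of observations $Y_0,\dots,Y_K$, the first of which comes from a restart. At step $k$, we draw $a_k$ with law $\nu$, independently of the past. If $|Y_k|\le r_*$, we wait for a time $Y_k^2/a_k^2$. Otherwise we restart. We then compute

$$\Xi=\sum_{k=0}^{K-1}\mathbb 1\{|Y_k|\le r\}\Big(g_{a_k}(Y_{k+1}/Y_k)-G_{\hat b}(a_k,Y_k)\Big),$$

where $G_b(a,x)=\mathbb E_b[g_a(X_{x^2/a^2}/x)\mid X_0=x]$.

The observations left after the first stage are spent on descents. Let $\bar\Xi$ be the mean of the resulting statistics. Our estimator is

$$\tilde f=\hat f(0)\big(1-\delta\,\bar\Xi/c_g\big),$$

projected onto $[0,\sup_{\Sigma(s,L)}f(0)]$.

### 3.3 Risk of the estimator

**Theorem 3.1: Upper bound.** *This procedure satisfies*

$$\limsup_{n\to\infty}\frac n{\ln^2n}\sup_{\Sigma(s,L)}R_n\le\frac{(1+\eta)^2\sigma_g^2}{4s^2c_g^2}.$$

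Let $g_a$ tend to $z\mapsto S(a,az)$ in $L^2$ of the law of $1+Z/a$. Then $c_g$ and $\sigma_g^2$ both tend to $\int I\,d\nu$. Optimising over $\nu$, letting $\eta\to0$ and using Theorem 2.1, we obtain the main result.

**Corollary 3.1: Exact minimax risk.** *For all $s\ge2$ and $L>1$,*

$$\lim_{n\to\infty}\frac n{\ln^2n}\ \inf_{\text{procedures}}\ \sup_{b\in\Sigma(s,L)}R_n(b)=\frac1{4s^2I_*}.$$

*Remark 3.1.* A procedure tuned for $s=2$ keeps the rate $\ln^2(n)/n$ on every $\Sigma(s,L)$, and loses at most a factor $s^2/4$ in the constant. By Theorem 2.2, some loss is unavoidable.

## 4 Proofs

The positive constants $c$ and $C$ depend neither on $n$ nor on $b$. We write $P_t$ and $p_t$ for the semigroup and the transition density, and $\varphi_t$ for the $\mathcal N(0,t)$ density. A superscript $0$ refers to Brownian motion.

### 4.1 Important lemmas

**Lemma 4.1: Transition density.** *Let $b\in\Sigma(2,L)$, $t\le1$, $|z|\le1$, $x,y\in\mathbb R$ and $d=|x-z|+|y-z|$. Then*

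$$\big|\ln\big(p_t(x,y)/\varphi_t(y-x)\big)\big|\le C(t+d+d^2),\tag{4.1}$$

$$|\partial_zp_t(z,y)-\partial_z\varphi_t(y-z)|\le Ce^{C(y-z)^2}\big(\varphi_t(y-z)+|y-z|\,|\varphi_t'(y-z)|\big).\tag{4.2}$$

*Moreover, for all $t>0$,*

$$p_t(x,z)\le C(1+t^{-1/2}).\tag{4.3}$$

*Proof.* Let $q=(b^2+b')/2$, so that $-C\le q(x)\le C(1+x^2)$. The formulas of Girsanov and Itô give

$$p_t(x,y)=e^{\int_x^yb}\,k_t(x,y),\qquad k_t(x,y)=\varphi_t(y-x)\,\mathbb E\,e^{-\int_0^tq(B_\tau)d\tau},\tag{4.4}$$

where $B$ is a Brownian bridge from $x$ to $y$. With Jensen's inequality, this yields

$$-Ct(1+x^2+y^2)\le\ln(k_t/\varphi_t)\le Ct .$$

Since $|x|+|y|\le2+d$, (4.1) follows.

Next, we differentiate Duhamel's formula

$$k_t(x,y)=\varphi_t(y-x)-\int_0^t\!\!\int\varphi_\tau(w-x)q(w)k_{t-\tau}(w,y)\,dw\,d\tau .$$

We obtain

$$\frac{|\partial_x(k_t(x,y)-\varphi_t(y-x))|}{\varphi_t(y-x)}\le C\int_0^t\mathbb E\big[|B_\tau-x|(1+B_\tau^2)\big]\frac{d\tau}\tau\le C(1+x^2+y^2)(\sqrt t+|y-x|).$$

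Together with (4.4), this proves (4.2). For small $t$, (4.3) follows from (4.1) with $y=z$. The Chapman–Kolmogorov equation extends it to all $t$. □

**Lemma 4.2: Restarts.** *In any design, replace $P_t(x,\cdot)$ by $\mu$ whenever $t\ge\ln^2n$. The law of the observations changes by $o(n^{-2})$ in total variation, uniformly over the designs and over $\Sigma(2,L)$.*

*Proof.* Let $\mathcal V(x)=\cosh(x/L)$. Assumption M1 gives $\mathcal V''/2+b\mathcal V'\le-c\mathcal V+C$, hence $P_t\mathcal V\le e^{-ct}\mathcal V+C$. By (4.1), $p_1$ is bounded below on compact sets.

Under these drift and minorisation conditions, Harris' theorem [7] gives

$$\|P_t(x,\cdot)-\mu\|_{TV}\le C\mathcal V(x)e^{-ct},$$

with constants depending only on those of the two conditions. For every design, $\mathbb E\mathcal V(Y_k)\le Ck$. The total change is thus at most $Cn^2e^{-c\ln^2n}$. □

Estimators may be assumed bounded, so this replacement changes risks by $o(n^{-2})$. **We make it in the rest of the paper.**

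**Lemma 4.3: Score of a Brownian step.** *With $d=|x-z|+|y-z|$,*

$$\int_0^t\varphi_\tau(z-x)\,\partial_z\varphi_{t-\tau}(y-z)\,d\tau=\operatorname{sgn}(y-z)\varphi_t(d),\qquad\int_0^t\varphi_\tau(z-x)\varphi_{t-\tau}(y-z)\,d\tau\le C\sqrt t\,\varphi_t(d).\tag{4.5}$$

*For a Lipschitz function $\psi$, set*

$$S_{t,x}\psi(y)=\frac1{2\varphi_t(y-x)}\int\psi'(z)\operatorname{sgn}(y-z)\varphi_t(d)\,dz .$$

*Then, with $Y=x+\sqrt tZ$,*

$$\mathbb E\big(S_{t,x}\psi(Y)\big)^2\le4\operatorname{Var}\psi(Y).\tag{4.6}$$

*The continuous extension of $S_{t,x}$ to $L^2$ satisfies $S_{t,x}(\ln|\cdot|)(y)=S(x/\sqrt t,y/\sqrt t)$.*

*Proof.* At the argument $k^2/2$, the Laplace transforms in time of $\varphi_t(w)$ and $|\varphi_t'(w)|$ are $e^{-k|w|}/k$ and $e^{-k|w|}$. This proves the identity in (4.5). It also shows that the second integral equals $\int_d^\infty\varphi_t$, which gives the inequality.

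By scaling, assume that $t=1$. The kernel integrated against $\psi'$ is

$$\tfrac12\operatorname{sgn}(y-z)\,e^{-2((z-x)(z-y))_+}.$$

It has a jump $-1$ at $z=y$. Elsewhere, its derivative is the probability density

$$\varpi_y(z)=|2z-x-y|\,e^{-2(z-x)(z-y)}\,\mathbb 1\{(z-x)(z-y)>0\}.$$

Hence

$$S_{1,x}\psi(y)=\psi(y)-\int\psi\,\varpi_y,$$

and constants are mapped to zero.

On the support of $\varpi_y$, we have $\varphi_1(y-x)\varpi_y(z)=|2z-x-y|\,\varphi_1(2z-x-y)$. Its integral in $y$ is $\varphi_1(z-x)$. Thus $\psi\mapsto\int\psi\,\varpi_y$ is a contraction of $L^2(\mathcal N(x,1))$, which proves (4.6).

For $\psi=\ln|\cdot|$, substitute $w=(z-x)(z-y)$ on each of the two half-lines. The two values of $z$ corresponding to $w$ have product $xy-w$. This gives $S(x,y)$. □

### 4.2 Proof of Proposition 2.1

By (4.6), $I(a)\le4\operatorname{Var}\ln|a+Z|$. This variance is bounded, and it tends to $0$ as $a\to\infty$ because $\mathbb E\ln^2|1+Z/a|\to0$. We have $I(a)>0$, since $S(a,\cdot)$ is unbounded near $0$. A Taylor expansion on $\{|Z|\le a/2\}$ gives $D(a)\sim-1/(2a^2)$ as $a\to\infty$. So $D$ takes negative values, and $0<I_*<\infty$.

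The convex hull of the points $(D(a),I(a))$ does not meet the open quadrant $(-\infty,0)\times(I_*,\infty)$. By separation, there exist $\lambda_0,\lambda_1\ge0$, not both zero, such that $\lambda_0(I-I_*)\le\lambda_1D$. As $D$ takes negative values, $\lambda_0>0$, and (2.2) follows. Finally, (2.1) shows that $\sup_a(I-\lambda D)\ge I_*$ for every $\lambda\ge0$. □

### 4.3 Proofs of Theorems 2.1 and 2.2

Let $\omega=\sqrt{\ln n}$. A *profile* is a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[3\omega,\ln n]$, such that $|\chi^{(i)}|\le C_i\omega^{-i}$ for all $i$. We associate with it

$$u(x)=-\int_{-\infty}^{\ln(1/|x|)}\chi,\qquad i_\chi(t,x)=\chi\big(\ln(1/\sqrt t)\big)\,I(x/\sqrt t).$$

The function $u$ is smooth, even and nondecreasing in $|x|$, and it vanishes for $|x|\ge e^{-3\omega}$. Moreover,

$$-\ln n\le u\le0,\qquad |u'(x)|\le1/|x|,\qquad\|u'\|_{L^1}\le2\ln n .$$

The drift $b+\theta u'/2$ has a stationary density proportional to $fe^{\theta u}$. Let $\mathcal I_b(t,x)$ be the Fisher information at $\theta=0$ of one step of length $t$ from $x$ in this family. For fixed $n$, (4.4) shows that the logarithms of the transition densities are continuously differentiable in $\theta$, with derivatives bounded uniformly in $t,x,y$.

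The following lemma, proved below, is the main step.

**Lemma 4.4.** *Uniformly in $b\in\Sigma(2,L)$, $t>0$ and $x\ne0$,*

$$\mathcal I_b(t,x)\le i_\chi(t,x)+o(1),\tag{4.7}$$

$$i_\chi(t,x)\le I_*+\lambda\big(P_tu(x)-u(x)\big)+o(1).\tag{4.8}$$

We sum (4.8) along any design. The expected increments of $u$ telescope to at most $\ln n$, so

$$\mathbb E_b\sum_{k<n}i_\chi(\Delta_k,Y_k)\le n\,(I_*+o(1)).\tag{4.9}$$

**Proof of Theorem 2.1.** Take a profile $\chi$ supported in $[3\omega,J-\omega]$ and equal to $1$ on $[4\omega,J-2\omega]$. For $i\ge1$, the derivative $u^{(i)}(x)$ is $O(|x|^{-i})$ and vanishes for $|x|\le he^\omega$. Hence

$$\|u'\|_{s-1}+\|u''\|_\infty\le C(he^\omega)^{-s}=C\sqrt n\,e^{-s\omega}.$$

For large $n$, the drifts $b_\theta=b_0+\theta u'/2$ with $|\theta|\le\theta_n=\omega/\sqrt n$ therefore belong to $\mathcal U$. Uniformly in $\theta$, their densities satisfy $f_\theta(0)\sim f_0(0)$ and

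$$\partial_\theta f_\theta(0)=f_\theta(0)\Big(u(0)-\int uf_\theta\Big)\sim-Jf_0(0).$$

Give $\theta$ the prior density $\theta_n^{-1}\cos^2(\pi\theta/2\theta_n)$ on $[-\theta_n,\theta_n]$. Its information is $\pi^2/\theta_n^2=o(n)$. If $\mathcal I_n(\theta)$ is the information of the whole sample, the van Trees inequality [6] states that

$$\mathbb E\big(\tilde f-f_\theta(0)\big)^2\ge\frac{\big(\mathbb E\,\partial_\theta f_\theta(0)\big)^2}{\mathbb E\,\mathcal I_n(\theta)+\pi^2/\theta_n^2},\tag{4.10}$$

where the expectations include the prior.

The scores of the successive steps are martingale differences, and the first observation counts as a restart. By (4.7) and (4.9), $\mathcal I_n(\theta)\le n(I_*+o(1))$. The right-hand side of (4.10) is thus at least $(1+o(1))f_0(0)^2J^2/(nI_*)$, which is the assertion. □

**Proof of Theorem 2.2.** We keep the family $b_\theta$, with $b_0(x)=-x$. Let $J'=\ln n/(2s')$. Take a second profile $\chi_2$, supported in $[J,J'-\omega]$ and equal to $1$ on $[J+\omega,J'-2\omega]$, and let $u_2$ be the associated function. Set

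$$\vartheta=\frac{5\sqrt Q\,\ln n}{(J'-J)\sqrt n}.$$

For large $n$, the segment from $b_\theta$ to $b_\theta+\vartheta u_2'/2$ lies in $\Sigma(s',L)$.

The values of $f(0)$ at the two ends have a relative difference equivalent to $5\sqrt Q\ln n/\sqrt n$. By Markov's inequality, the test that selects the value nearer to $\tilde f$ has both error probabilities below $1/4$. By Pinsker's inequality, the Kullback divergence of the first law with respect to the second is at least $1/2$.

By (4.4), the logarithms of the one-step likelihood ratios are bounded by

$$C\vartheta\big(\|u_2\|_\infty+\ln^2n\,(\|u_2'\|_\infty+\|u_2''\|_\infty)\big)=o(1).$$

Each one-step divergence is therefore at most a universal multiple of the squared Hellinger distance. The latter is at most $\vartheta^2/4$ times the largest information along the segment. The chain rule and (4.7) give

$$\frac12\le C\vartheta^2\Big(\mathbb E_{b_\theta}\sum_{k<n}i_{\chi_2}(\Delta_k,Y_k)+o(n)\Big).$$

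This expectation is thus at least $cn/Q$, uniformly in $\theta$.

Now $\chi+\chi_2$ is a profile, and $i_{\chi+\chi_2}=i_\chi+i_{\chi_2}$. Applying (4.9) to it, we get $\mathcal I_n(\theta)\le n(I_*-c/Q+o(1))$. We conclude with (4.10). □

**Proof of Lemma 4.4.** Set $t_*=e^{-\omega}$.

*Comparison with Brownian motion.* Let $t\le t_*$. By Duhamel's formula, the derivative of $p_t(x,y)$ in $\theta$ is $\frac12\int u'(z)\Gamma(z,y)dz$, where

$$\Gamma(z,y)=\int_0^tp_\tau(x,z)\,\partial_zp_{t-\tau}(z,y)\,d\tau .$$

We use (4.1), (4.2), (4.5) and the inequality $\varphi_t(y-x)\ge\varphi_t(d)$. For $|z|\le1$, they give

$$\Big|\frac{\Gamma(z,y)}{\sqrt{p_t(x,y)}}-\frac{\operatorname{sgn}(y-z)\varphi_t(d)}{\sqrt{\varphi_t(y-x)}}\Big|\le C(\sqrt t+d)\,e^{Cd^2}\sqrt{\varphi_t(d)} .$$

For large $n$, the $L^2(dy)$ norm of the right-hand side is at most $C\sqrt t\,e^{-(x-z)^2/(8t)}$. Put $\mathcal I^0(t,x)=\mathbb E\big(S_{t,x}u(x+\sqrt tZ)\big)^2$. Minkowski's inequality yields

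$$\sqrt{\mathcal I_b(t,x)}\le\sqrt{\mathcal I^0(t,x)}+C\sqrt t\,\ln n\sup_{|z|\le e^{-3\omega}}e^{-(x-z)^2/(8t)} .\tag{4.11}$$

By (4.1), we also have $|P_tu-P_t^0u|\le C\sqrt t\ln n$. Since $\sqrt{t_*}\ln n\to0$ and $I$ is bounded, it suffices to treat Brownian motion when $t\le t_*$.

*Steps $t\le t_*$.* Let $a=x/\sqrt t$ and $\chi_t=\chi(\ln(1/\sqrt t))$.

Suppose first that $|a|>\omega$. We have $|u(x+\sqrt tZ)-u(x)|\le\big|\ln|1+Z/a|\big|$. By (4.6), the quantities $\mathcal I^0(t,x)$, $I(a)$ and $P_t^0u(x)-u(x)$ are all $o(1)$. Both inequalities follow.

Suppose now that $|a|\le\omega$. The function $\psi(z)=u(\sqrt tz)-u(\sqrt t)$ satisfies

$$\big|\psi(z)-\chi_t\ln|z|\big|\le C\ln^2|z|/\omega .$$

The right-hand side is $o(1)$ in $L^2(\mathcal N(a,1))$. Lemma 4.3 then gives $\mathcal I^0(t,x)=\chi_t^2I(a)+o(1)$, which proves (4.7). For (4.8), we distinguish two cases.

- If $1/\omega\le|a|\le\omega$, then $P_t^0u(x)-u(x)=\chi_tD(a)+o(1)$. We multiply (2.2) by $\chi_t$.
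- If $|a|<1/\omega$, then $\psi(a)\le\psi(1/\omega)$, so $P_t^0u(x)-u(x)\ge\chi_t(\ln\omega-C)-o(1)$. When $\lambda>0$, we have $\lambda(\ln\omega-C)\ge\sup I$ for large $n$. When $\lambda=0$, we have $I\le I_*$.

In both cases (4.8) holds.

*Steps $t>t_*$.* Here $i_\chi=0$. By (4.3),

$$P_tu-u\ge P_tu\ge-Ce^{-3\omega}t_*^{-1/2}\ln n,$$

which proves (4.8). If $t\ge\ln^2n$, the information is $\operatorname{Var}_\mu u=o(1)$.

Otherwise, divide the step into $N\le2\ln^2(n)/t_*$ steps of equal length $t'\in[t_*/2,t_*]$. Observing the intermediate values can only increase the information. By (4.6) and (4.11),

$$\mathcal I_b(t',y)\le C\ln^2n\,\big(e^{-3\omega}t_*^{-1/2}+t_*e^{-y^2/(8t')}\big).$$

For $k\ge1$ and any starting point, (4.3) gives $\mathbb E\,e^{-X_{kt'}^2/(8t')}\le C(k^{-1/2}+\sqrt{t_*})$. Summing over $0\le k<N$, we find

$$\mathcal I_b(t,x)\le C\ln^4n\,\big(e^{-3\omega/2}+e^{-\omega/2}\big)=o(1).\qquad\square$$

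### 4.4 Proof of Proposition 3.1

Given the path, a node $e$ is opened with probability $\bar\pi(e)\le\pi(e)$. Therefore $\mathbb E\hat\mu_m(B)=\mu(B)$. As $f$ is bounded, the mean number of open nodes of level $i$ is at most

$$4^i\,2^{-i}\,\mathbb E(1+4^iX_0^2)^{-1}\le C .$$

One tree thus costs at most $C(m+1)$ observations on average.

*Second moment.* Let $m\ge1$ and $B=[-2^{-m},2^{-m}]$. Let $N_e$ be the number of nodes of level $m$ below $e$ at which $X$ lies in $B$. Given the path, the product of the weights of two such nodes has mean $1/\bar\pi(e)$, where $e$ is their last common ancestor of level less than $m$. This mean is at most the sum of $1/\pi$ over their common ancestors of level less than $m$. Hence

$$\mathbb E\,\hat\mu_m(B)^2\le16^{-m}\sum_{e\text{ of level}<m}\mathbb E\big[N_e^2/\pi(e)\big].$$

Let $e$ have level $i$. For $t\le4^{-i}$, reversibility gives

$$\mathbb E\big[(1+4^iX_0^2)\mathbb 1_B(X_t)\big]=\mathbb E\big[\mathbb 1_B(X_0)(1+4^iX_t^2)\big]\le C2^{-m}.$$

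By (4.3), from any starting point, the mean number of visits to $B$ during $4^{m-i}$ steps of length $4^{-m}$ is at most $C2^{m-i}$. The Markov property then gives

$$\mathbb E[N_e^2/\pi(e)]\le C\,2^i\,4^{m-i}\,2^{-m}\,2^{m-i}=C4^{m-i}.$$

Summing over the nodes, we get $\mathbb E\,\hat\mu_m(B)^2\le C(m+1)4^{-m}$. This bound also holds for $m=0$, and for the subsets of $B$.

*Repetition.* Average over $n_m=\lceil n(m+1)^{-3}(\ln n)^{-3/2}\rceil$ independent trees. If this would need more than $C_1(m+1)n_m$ observations, stop and return $0$. Fix $|z|\le2^{-m}$. For $C_1$ large, the inequalities of Markov and Chebyshev show that $\int_0^zf$ is estimated within $C_12^{-m}\varepsilon_m$ with probability at least $3/4$.

Take the median of $\lceil C_2\ln n\rceil$ independent repetitions. For $C_2$ large, Hoeffding's inequality shows that, with probability at least $1-n^{-2}$, this accuracy holds for all $m\le m_n$ and all $z=2^{-m}k/n$, $|k|\le n$. The total cost is at most

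$$C\ln n\sum_m(m+1)n_m\le Cn/\sqrt{\ln n}.$$

Fix a sequence in $\Sigma(s,L)$ whose stationary densities are dense, in $L^1[-1,1]$, among those of the class. Let $\hat b$ be its first element whose density agrees with all the medians within $2C_12^{-m}\varepsilon_m$, or a fixed element if there is none. On the above event such an element exists. Since the densities are bounded, (3.1) follows. □

### 4.5 Proof of Theorem 3.1

We use two lemmas, proved afterwards. The first one controls the effect of a change of drift through its second primitive.

**Lemma 4.5: Linearisation.** *Fix $t>0$ and a smooth compactly supported $g$, and set*

$$\kappa(z)=\frac12\int g(y)\operatorname{sgn}(y-z)\,\varphi_t(|z-1|+|y-z|)\,dy .$$

*Let $0<\alpha\le1$. Let $\beta$ and $\hat\beta$ be $L\alpha$-Lipschitz drifts with $|\beta(0)|,|\hat\beta(0)|\le L\alpha$. Assume that $\beta-\hat\beta=V''/2$, where $|V(z)|\le\varepsilon e^{|z|}$. Then*

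$$\Big|\int V''\kappa\Big|\le C\varepsilon,\qquad\Big|P_t^\beta g(1)-P_t^{\hat\beta}g(1)-\int V''\kappa\Big|\le C\alpha\varepsilon .$$

**Lemma 4.6: Occupation measure of a descent.** *Let $r_*$ be small enough. If $\zeta$ is measurable, vanishes outside $[-r,r]$ and satisfies $|\zeta(x)|\le1\wedge(|x|/h)$, then*

$$\Big|\sum_{k<K}\mathbb E\,\zeta(Y_k)-\frac1\delta\int\zeta(x)\frac{dx}{2|x|}\Big|\le CKr^c .$$

The event on which (3.1) fails contributes $O(n^{-2})$ to the risk. We condition on the first stage and assume (3.1). Set

$$v=\ln(f/\hat f),\qquad V(z)=\int_0^zv,\qquad\varepsilon=\varepsilon_{m_n},\qquad\varepsilon'=\frac{(\ln\ln n)^4(\ln n)^{3/4}}{\sqrt n}.$$

Note that $\varepsilon\le C\ln^3(n)/\sqrt n$, that $\varepsilon'=o(J/\sqrt n)$, and that $r^c$ tends to $0$ faster than any power of $1/\ln n$.

**Error of the first stage.** Let $F(z)=\int_0^z(f-\hat f)$. On an interval of length $\ell$ in $[-1,1]$, Taylor's formula and the equivalence of norms on polynomials give

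$$\sup|F^{(i)}|\le C\big(\ell^{-i}\sup|F|+\ell^{s+1-i}\big),\qquad1\le i\le\lceil s\rceil .$$

With $\ell=\varepsilon_0^{1/3}$, we get $(f-\hat f)^2\le C\varepsilon_0^{4/3}=o(n^{-1/2})$ on $[-1,1]$. On $[-2^{-m_n},2^{-m_n}]$, we get $|(f-\hat f)^{(i)}|\le C\varepsilon h^{-i}$ for $0\le i<s$.

Taylor's formula at $0$, together with $|v'(z)|\le C|z|$ for $|z|>1$, then gives

$$|v(0)|\le C\varepsilon,\qquad|v'(z)|\le C\frac\varepsilon h\Big(1+\frac{|z|}h\Big)^s\quad(z\in\mathbb R).\tag{4.12}$$

On $[-1,1]$, we have $v=F'/f+O((f-\hat f)^2)$. After an integration by parts, and with the linear growth of $v'$ for the last case,

$$\frac{|V(z)|}{|z|}\le\begin{cases}C\varepsilon&\text{if }|z|\le1,\\ C\varepsilon'&\text{if }r^2\le|z|\le1,\\ Cz^2&\text{if }|z|\ge1.\end{cases}\tag{4.13}$$

**Mean of $\Xi$.** Let $0<|x|\le r$. Given $X_0=x$, the process $X_{x^2\tau}/x$ starts from $1$ and has drift $\beta(z)=xb(xz)$. Define $\hat\beta$ from $\hat b$ in the same way. Then $\beta-\hat\beta=V_x''/2$, where $V_x(z)=V(xz)/x$. Since $e^{-1/(2r)}\le\varepsilon$ for large $n$, (4.13) gives $|V_x(z)|\le C\varepsilon e^{|z|}$.

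Let $\kappa_a$ be the kernel of Lemma 4.5 for $g=g_a$ and $t=a^{-2}$, and let $\bar\kappa=\int\kappa_a\,\nu(da)$. The formula for $\kappa$ shows that $\bar\kappa$ is Lipschitz and that $|\bar\kappa(z)|+|\bar\kappa'(z)|\le Ce^{-cz^2}$. Put

$$\zeta(x)=\mathbb 1\{|x|\le r\}\;x\int v'(xz)\bar\kappa(z)\,dz .$$

Lemma 4.5, with $\alpha=|x|$, gives

$$|G_b-G_{\hat b}|(a,x)\le C\varepsilon,\qquad\int(G_b-G_{\hat b})(a,x)\,\nu(da)=\zeta(x)+O(r\varepsilon).\tag{4.14}$$

By Lemma 4.5 and (4.12), $|\zeta(x)|\le C\varepsilon\,(1\wedge|x|/h)$. Lemma 4.6 therefore yields

$$\delta\,\mathbb E\,\Xi=\int\zeta(x)\frac{dx}{2|x|}+O(Kr^c\varepsilon).$$

Let $\Lambda(z)=(\bar\kappa(z)-\bar\kappa(-z))/z$. By Fubini's theorem,

$$\int\zeta(x)\frac{dx}{2|x|}=\int_0^\infty \Lambda(z)\Big(\frac{v(rz)+v(-rz)}2-v(0)\Big)dz .$$

For Lipschitz $\psi$, we have $\int\psi'\kappa_a=\mathbb E[g_a(Y)S_{a^{-2},1}\psi(Y)]$, where $Y=1+Z/a$. Take $\psi(z)=\ln(|z|\vee\ell)$ and let $\ell\to0$. Lemma 4.3 shows that $\int_0^\infty \Lambda=c_g$.

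Moreover, $|\Lambda'(z)|\le Ce^{-cz^2}/z$. Integrating by parts and using (4.13), we get

$$\Big|\int_0^\infty \Lambda(z)v(\pm rz)\,dz\Big|\le C\int_0^\infty e^{-cz^2}\frac{|V(\pm rz)|}{rz}\,dz\le C\big(r\varepsilon+\varepsilon'+e^{-c/r^2}\big).$$

We conclude that

$$-\frac\delta{c_g}\,\mathbb E\,\Xi=v(0)+o(J/\sqrt n).\tag{4.15}$$

**Variance of $\Xi$.** By (4.14), replacing $G_{\hat b}$ by $G_b$ changes $\Xi$ by at most $CK\varepsilon=o(1)$. The result is a sum of $K$ martingale differences, each of variance at most $\sigma_g^2+O(r)$. There are $(1+o(1))n/K$ independent descents, so

$$\operatorname{Var}\Big(\frac\delta{c_g}\bar\Xi\Big)\le(1+o(1))\frac{\delta^2K^2\sigma_g^2}{c_g^2\,n}=(1+o(1))\frac{(1+\eta)^2\sigma_g^2}{c_g^2}\frac{J^2}n .$$

Finally, before the projection, which can only reduce the error,

$$\frac{\tilde f}{f(0)}-1=e^{-v(0)}\Big(-\frac\delta{c_g}\bar\Xi-v(0)\Big)+O(\varepsilon^2).$$

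Together with (4.12) and (4.15), this proves the theorem. □

**Proof of Lemma 4.5.** By mollification, we may assume that $\beta$, $\hat\beta$ and $V$ are smooth. Let $w(\tau,z)=\partial_zP_{t-\tau}^{\hat\beta}g(z)$, and let $w_0$ be the same function for the zero drift. Primes denote derivatives in $z$.

Up to time $t$, the stochastic flow $\hat X^z$ of $\hat\beta$ satisfies

$$|\partial_z\hat X^z_\tau-1|\le C\alpha,\qquad\mathbb E|\hat X_\tau^z-z-W_\tau|\le C\alpha(1+|z|).$$

The function $g_1=g''+2\hat\beta g'$ is within $C\alpha$ of $g''$ in $C^1$ norm. Since the generator commutes with the semigroup,

$$w=\mathbb E\big[g'(\hat X^z_{t-\tau})\,\partial_z\hat X^z_{t-\tau}\big],\qquad w'=\mathbb E\,g_1(\hat X^z_{t-\tau})-2\hat\beta w .$$

These formulas, and the derivative of the second one, give

$$|\partial_z^i(w-w_0)|\le C\alpha(1+z^2),\qquad i=0,1,2.\tag{4.16}$$

Let $X$ start from $1$ with drift $\beta$. Itô's formula gives

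$$P_t^\beta g(1)-P_t^{\hat\beta}g(1)=\frac12\,\mathbb E\int_0^t(V''w)(\tau,X_\tau)\,d\tau .$$

For smooth $\Phi$ such that $\Phi$ and $\Phi'$ grow at most exponentially, we have

$$\mathbb E\,\Phi'(X_\tau)=\mathbb E[\Phi(X_\tau)H_\tau],\qquad H_\tau=\frac1\tau\int_0^\tau\big(1-\sigma\beta'(X_\sigma)\big)dW_\sigma .$$

This is the duality formula of Malliavin calculus [13]. Indeed, the Malliavin derivative of $X_\tau$ at time $\sigma$ is $\exp\int_\sigma^\tau\beta'(X)$, and its integral against $(1-\sigma\beta'(X_\sigma))\,d\sigma$ equals $\tau$.

We now apply Itô's formula to $Vw$, using $\partial_\tau w+w''/2+(\hat\beta w)'=0$. We set $\phi=w'+\beta w$ and write $V'\phi=(V\phi)'-V\phi'$. This gives

$$\begin{aligned}\frac12\,\mathbb E\int_0^tV''w\,d\tau={}&\mathbb E\,(Vg')(X_t)-V(1)w(0,1)\\&+\int_0^t\mathbb E\Big[V\big(\phi'-(\beta-\hat\beta)w'+\hat\beta'w-\phi H_\tau\big)\Big]d\tau ,\end{aligned}\tag{4.17}$$

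where the integrands are evaluated at $(\tau,X_\tau)$. No derivative of $V$ appears on the right. Note also that (4.17) does not use the relation between $V$ and the drifts.

The variables $X_\tau$ have uniformly bounded exponential moments. Moreover, $\|H_\tau\|_{L^2}\le C\tau^{-1/2}$ and $\|H_\tau-(X_\tau-1)/\tau\|_{L^2}\le C\alpha$. On the right of (4.17), replace $w$ by $w_0$, the drifts by $0$, and $H_\tau$ by $(X_\tau-1)/\tau$. By (4.16), the error is $O(\alpha\varepsilon)$.

Next, replace the law of $X$ by that of $1+W$. By Girsanov's theorem, the Kullback divergence is $O(\alpha^2)$, so the Hellinger distance is $O(\alpha)$. The integrand at time $\tau$ has $L^2$ norm $O(\varepsilon\tau^{-1/2})$ under both laws. By the Cauchy–Schwarz inequality, the error is again $O(\alpha\varepsilon)$.

What remains is the right-hand side of (4.17) for zero drifts, which is $O(\varepsilon)$. By (4.5), the corresponding left-hand side is $\int V''\kappa$. □

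**Proof of Lemma 4.6.** Let $\xi=1+Z/a$, where $a$ has law $\nu$ and is independent of $Z$. Let $\Pi_i$ be a product of $i$ independent copies of $\xi$. For $\operatorname{Re}p>-1$ and $j\in\{0,1\}$, set

$$M_j(p)=\mathbb E\big[\operatorname{sgn}(\xi)^j|\xi|^p\big].$$

Since $M_0'(0)=-\delta$, we can fix $\gamma\in(0,1/2)$ such that $M_0(\gamma)^{(1+\eta)/\delta}<e^{-\gamma}$.

*Renewal density.* We first show that $\sum_{i\ge2}\mathbb P(\Pi_i\in dz)=\Theta(z)\,dz/(2|z|)$, where

$$\Theta(z)=1/\delta+O(|z|^c).\tag{4.18}$$

The argument is classical in renewal theory (see Stone [15]). The density of $\xi$ is a finite Gaussian mixture. An integration by parts therefore gives $M_j(p)=O(1/|\operatorname{Im}p|)$, uniformly for $|\operatorname{Re}p|\le1/2$. By Mellin inversion,

$$\Theta(z)=\sum_{j=0}^1\frac{\operatorname{sgn}(z)^j}{2\pi \mathrm i}\int_{\operatorname{Re}p=\gamma}|z|^{-p}\frac{M_j(p)^2}{1-M_j(p)}\,dp .$$

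For $0\le\operatorname{Re}p\le\gamma$, we have $|M_j(p)|<1$ except when $j=0$ and $p=0$, where $1-M_0(p)\sim\delta p$. For small $c$, this is the only pole in the strip $-c\le\operatorname{Re}p\le\gamma$. Moving the line of integration to $\operatorname{Re}p=-c$ proves (4.18).

*Comparison with the products $\Pi_i$.* Given $Y_k=x$ with $|x|\le r_*$, the ratio $Y_{k+1}/x$ is the sum of a copy of $\xi$ and of a term of $L^1$ norm $O(|x|)$. Hence

$$\mathbb E\big[|Y_{k+1}|^\gamma\mid Y_k=x\big]\le|x|^\gamma\big(M_0(\gamma)+Cr_*^\gamma\big).$$

We fix $r_*$ so that the last factor is less than $1$. Let $\Psi(x)=(|x|\wedge r_*)^\gamma$. Since $f\ge c$ near $0$, we have $\int\Psi\,d\mu\le(1-c)r_*^\gamma$, which covers the restarts. It follows that $\mathbb E\Psi(Y_k)\le e^{-ck}$.

By Girsanov's theorem and Pinsker's inequality, the law of $Y_{k+1}$ given $Y_k=x$ is within $C\Psi(x)$ of that of $x\xi$ in total variation. For any $k_0$, the law of $(Y_{k_0+i})_{i\ge0}$ is thus within $Ce^{-ck_0}$ of that of $(Y_{k_0}\Pi_i)_{i\ge0}$, with $(\Pi_i)$ independent of $Y_{k_0}$.

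By (4.3), $\mathbb E(|Y_k|\wedge r_*)^{-1/2}\le C^{k+1}$. Take $k_0=\lfloor c_0\ln(1/r)\rfloor$ with $c_0$ small. With probability $1-O(r^c)$, we then have $|Y_k|>\sqrt r$ for all $k\le k_0$, and $|Y_{k_0}|\le1$. Up to an error $O(Kr^c)$, it remains to evaluate

$$\sum_{i<K-k_0}\mathbb E\,\zeta(x\Pi_i),\qquad\sqrt r<|x|\le1 .$$

We have $|\zeta(y)|\le(|y|/h)^\gamma$ and $k_0=o(\ln n)$. By the choice of $\gamma$, extending the sum to all $i$ costs at most

$$Ch^{-\gamma}M_0(\gamma)^{K-k_0}\le Cn^{-c}.$$

The term $i=0$ vanishes, and the term $i=1$ is $O(\sqrt r)$. The other terms sum to $\int\zeta(y)\Theta(y/x)\,dy/(2|y|)$. On the support of $\zeta$ we have $|y/x|\le\sqrt r$, and $\int|\zeta(y)|\,dy/|y|\le CK$. The lemma now follows from (4.18). □
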